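# On the Approximability of the Disintegrated Majority Vote Certificate: From a Volume Inequality to an Optimal Self-Bounding Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Disintegrated PAC-Bayesian bounds certify one weighted majority vote drawn from a learned hyper-posterior. Bastian et al. (2026) minimize such a bound by gradient descent, using a Dirichlet hyper-prior of concentration $\beta=1/2$. In this paper, we ask how close a polynomial-time learner can come to the best certificate that this hyper-prior gives to a vote without training errors. For every $\beta\in(0,1)$, we prove that the best achievable ratio is exactly $1/\beta$, unless $\mathrm{NP}=\mathrm{RP}$. One algorithm attains this ratio for all $\beta$ at once. Its analysis rests on a dimension-free inequality: the Dirichlet mass of a convex subset of the simplex is at most its relative volume to the power $\beta$. The matching lower bound holds whatever hyper-prior and hyper-posterior the learner uses. In contrast, Dirichlet hyper-posteriors can lose a factor $\Omega(M/\ln M)$ on $M$ voters, even when optimized exactly. Our algorithm extends to non-separable samples, where it competes with every hyper-posterior in hinge risk.

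## 1 Introduction

PAC-Bayesian theory (Shawe-Taylor and Williamson, 1997; McAllester, 1998) gives risk bounds that can be computed from the learning set. Such a bound can serve as a training objective, which yields a self-bounding algorithm (Freund, 1998). For weighted majority votes, Zantedeschi et al. (2021) place a Dirichlet distribution on the weights and certify the average risk of the resulting stochastic vote. Bastian et al. (2026) certify a single draw of the weights instead, through the disintegrated bounds of Rivasplata et al. (2020) and Viallard et al. (2024).

Both works optimize over Dirichlet hyper-posteriors by gradient descent, and neither compares the resulting certificate with the best possible one. Yet disintegration removes the main reason for choosing this family. A closed form for the expected risk is no longer needed, since one draw and its density suffice. This raises a question: *among all hyper-posteriors that can be sampled efficiently, how small can the certificate be made?*

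Existing optimization guarantees concern other objectives. Thiemann et al. (2017) give conditions under which a bound on the risk of one random voter can be minimized globally. Alquier et al. (2016) analyze variational approximations within parametric families. Certifying a classifier through the prior mass of the version space is classical (Shawe-Taylor and Williamson, 1997; McAllester, 1998), as is sampling from that space (Herbrich et al., 2001). Polynomial-time samplers are available for log-concave priors, but a Dirichlet distribution with $\beta<1$ is not log-concave. Small Dirichlet parameters are known to make inference hard in topic models (Sontag and Roy, 2011). Hardness for one prior does not settle our question, because the learner may switch to another.

In this paper, we determine the exact approximation ratio with respect to the best certificate of an interpolating vote, that is, a vote without training errors. We show that *(i)* a uniform draw from the version space is within a factor $1/\beta$ of this benchmark, *(ii)* the best Dirichlet hyper-posterior can be worse by a factor $\Omega(M/\ln M)$, and *(iii)* no efficient learner, with any hyper-prior, has a ratio below $1/\beta$ unless $\mathrm{NP}=\mathrm{RP}$. For the hyper-prior of Bastian et al. (2026), the answer is therefore $2$. We know of no earlier tight approximability result for these certificates.

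**Organization of the paper.** Section 2 defines the certificate and the benchmark. Section 3 proves the volume inequality, and Section 4 derives the algorithm from it. Section 5 states the lower bounds, which are proved in Appendix A.

## 2 Basics on Disintegrated Certificates

### 2.1 Majority Votes and Their Certificate

We fix voters $h_1,\dots,h_M:\mathcal X\to\mathcal Y$ before observing the learning set $S=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$. The weight space is $\mathcal W=\{\rho\in[0,1]^M:\sum_j\rho_j=1\}$. The margin of the vote with weights $\rho$ is
$$
\mathrm{mg}_\rho(x,y)=\sum_{j:h_j(x)=y}\rho_j-\max_{y'\ne y}\sum_{j:h_j(x)=y'}\rho_j ,
$$
which is concave in $\rho$. The vote errs when its margin is at most $0$, so ties count as errors. We write $R_{\mathcal D}(\rho)$ and $\widehat R_S(\rho)$ for its true and empirical risks.

A *learner* consists of a hyper-prior $P$ on $\mathcal W$, which may depend on the voters, $n$ and $\delta$ but not on $S$, and a possibly randomized map $S\mapsto Q_S$. Its *penalty* is $\mathrm{pen}(\rho)=\ln\frac{dQ_S}{dP}(\rho)$, taken to be $+\infty$ on the singular part of $Q_S$. Let
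$$
c_n=\ln\frac{2\sqrt n}{\delta},\qquad \mathcal B(r,p)=\mathrm{kl}^{-1}\!\left(r\,\Big\|\,\frac{(p+c_n)_+}{n}\right),
$$
where $\mathrm{kl}^{-1}(r\|\epsilon)=\max\{q\in[r,1]:\mathrm{kl}(r\|q)\le\epsilon\}$ and $\mathrm{kl}$ is the binary KL divergence.

**Theorem 1** (Disintegrated bound of Bastian et al., 2026, Theorem 6). *For any distribution $\mathcal D$, learner, and $\delta\in(0,1]$, we have*
$$
\Pr_{S\sim\mathcal D^n,\ \rho\sim Q_S}\Big[R_{\mathcal D}(\rho)\le\mathcal B\big(\widehat R_S(\rho),\mathrm{pen}(\rho)\big)\Big]\ge1-\delta .
$$

Randomized learners are covered by conditioning on their seed. We call $\mathcal B(\widehat R_S(\rho),\mathrm{pen}(\rho))$ the *certificate*. The function $\mathcal B$ is nondecreasing in both arguments, and $\mathcal B(r,p)\ge r$. On the domain $p\ge-c_n$, it is jointly concave because $\mathrm{kl}$ is jointly convex, and $\mathcal B(0,p)=1-e^{-(p+c_n)/n}$.

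### 2.2 The Best Certificate of an Interpolating Vote

The version space $V_S=\{\rho:\widehat R_S(\rho)=0\}$ is convex and relatively open. We call $S$ *separable* if $V_S\neq\emptyset$. Let $P_\beta=\mathrm{Dir}(\beta,\dots,\beta)$, so that $P_1$ is uniform. For separable $S$, our benchmark is
$$
\mathcal B^*_\beta(S)=\mathcal B\big(0,L_\beta(S)\big),\qquad\text{where}\quad L_\beta(S)=\ln\frac1{P_\beta(V_S)} .
$$
The following standard fact explains this choice.

**Lemma 1** (Change of measure). *For any learner, measurable $A\subseteq\mathcal W$, and $t\in\mathbb R$, we have $Q_S(A\cap\{\mathrm{pen}\le t\})\le e^tP(A)$.*

*Proof.* The left-hand side equals $\int_{A\cap\{\mathrm{pen}\le t\}}e^{\mathrm{pen}}\,dP$. ∎

Under the hyper-prior $P_\beta$, the hyper-posterior $P_\beta(\cdot\mid V_S)$ has constant penalty $L_\beta(S)$. By Lemma 1, any hyper-posterior produces an interpolating vote with penalty at most $L_\beta(S)-s$ with probability at most $e^{-s}$. Moreover, $L_\beta(S)$ is the minimum of $\mathrm{KL}(Q\|P_\beta)$ over all $Q$ supported on $V_S$. The same holds for every Rényi divergence of order above one.

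### 2.3 Efficient Learners

The input of a learner is the table $(h_j(x_i))_{i,j}$ together with the labels. We call the learner *efficient* if its draw can be simulated in the following sense. Given $b$ and $\eta$, a randomized algorithm runs in time $\mathrm{poly}(M,n,b,1/\eta)$ and outputs a vector. Under some coupling, this vector is within $2^{-b}$ of $\rho\sim Q_S$ in sup norm with probability at least $1-\eta$. We do not require $P$ or the penalty to be computable, which only strengthens our hardness result.

**Theorem 2** (Sampling and volume; Dyer et al., 1991; Lovász and Vempala, 2006). *Let $V\subseteq\mathcal W$ be convex, given by a membership oracle and an $(M-1)$-dimensional ball of radius $r$ inside $V$. In time $\mathrm{poly}(M,\ln(1/r),b,1/\eta)$, one can simulate $P_1(\cdot\mid V)$ in the above sense, and compute $\nu$ such that $P_1(V)/2\le\nu\le P_1(V)$ with probability at least $1-\eta$.*

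Lovász and Vempala also treat log-concave densities, so the benchmark itself is attainable for any fixed $\beta\ge1$. We therefore focus on $\beta<1$.

## 3 Comparing Dirichlet Hyper-Priors on Convex Sets

For fixed $\beta<1$, the total variation distance between $P_\beta$ and $P_1$ tends to one as $M$ grows. On convex sets, they can nevertheless be compared with no dependence on $M$.

**Theorem 3** (Volume inequality). *For any $\alpha\in\mathbb R_{>0}^M$, any $t\ge1$ with $\min_j t\alpha_j\ge1$, and any convex $V\subseteq\mathcal W$, we have*
$$
\mathrm{Dir}(t\alpha)(V)\ \ge\ \mathrm{Dir}(\alpha)(V)^{\,t}.
$$
*In particular, for any $\beta\in(0,1]$,*
$$
P_\beta(V)\le P_1(V)^\beta. \tag{1}
$$

The exponent in (1) is optimal, as the sets $V=\{\rho_1\le\epsilon\}$ show when $\epsilon\to0$. For integer $t$, and hence for $\beta=1/2$, the inequality follows by adding $t$ independent Gamma vectors. This is the superadditivity studied by Perrault et al. (2024) and Perrault (2025). It would give the ratio $\lceil1/\beta\rceil$, which equals $2$ even for $\beta=0.99$. To reach real $t$, we tensorize a one-dimensional inequality. Its proof uses a classical crossing argument for relatively log-concave densities (see Whitt, 1985).

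**Lemma 2.** *For any $a>0$, $t\ge1$, and log-concave $f:(0,\infty)\to[0,\infty)$ with $\int_0^\infty x^{a-1}f(x)\,dx<\infty$, we have*
$$
\frac1{\Gamma(a)}\int_0^\infty x^{a-1}f(x)\,dx\ \le\ \left(\frac{t^{ta}}{\Gamma(ta)}\int_0^\infty x^{ta-1}f(x)^t\,dx\right)^{1/t}.
$$

*Proof.* The claim is trivial if the left-hand side vanishes. By homogeneity, we may then assume that $p(x)=x^{a-1}f(x)/\Gamma(a)$ is a probability density. Let $F$ be its distribution function. For $s\in(0,1)$, let $\xi_s$ be the $s$-quantile of the Gamma law with shape $a$ and rate $1$, and put $I(s)=\xi_s^ae^{-\xi_s}/\Gamma(a)$.

Fix $x$ with $0<F(x)<1$, and let $q$ be the Gamma density with shape $a$ and rate $\xi_{F(x)}/x$. Then $p$ and $q$ give equal mass to $(0,x)$ and equal mass to $(x,\infty)$. Each of these intervals thus contains a point where $p/q\ge1$. Since $p/q$ is log-concave, $p(x)\ge q(x)$. Hence $xp(x)\ge xq(x)=I(F(x))$.

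For $X\sim p$, the variable $F(X)$ is uniform. Therefore
$$
\frac{\int_0^\infty x^{ta-1}f(x)^t\,dx}{\Gamma(a)^t}=\mathbb E\big[(Xp(X))^{t-1}\big]\ge\int_0^1I(s)^{t-1}ds=\frac{\int_0^\infty\xi^{ta-1}e^{-t\xi}\,d\xi}{\Gamma(a)^t}=\frac{\Gamma(ta)}{t^{ta}\,\Gamma(a)^t}.
$$
The right-hand side of the lemma is thus at least $1$. ∎

*Proof of Theorem 3.* Let $C=\{x\in(0,\infty)^M:x/\sum_jx_j\in V\}$, which is a convex cone. Put $f_0(x)=\mathbf 1_C(x)e^{-\sum_jx_j}$ and, for $j=1,\dots,M$,
$$
f_j(x_{j+1},\dots,x_M)=\left(\frac{t^{t\alpha_j}}{\Gamma(t\alpha_j)}\int_0^\infty x_j^{t\alpha_j-1}f_{j-1}(x_j,\dots,x_M)^t\,dx_j\right)^{1/t}.
$$
The factor $x_j^{t\alpha_j-1}$ is log-concave because $t\alpha_j\ge1$. Marginals of log-concave functions are log-concave (Prékopa, 1973). By induction, each $f_j$ is log-concave and bounded by $e^{-\sum_{i>j}x_i}$. Let
$$
Z_j=\int f_j\prod_{i>j}\frac{x_i^{\alpha_i-1}}{\Gamma(\alpha_i)}\,dx_i .
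$$
Lemma 2, applied in the variable $x_j$, gives $Z_{j-1}\le Z_j$. A normalized vector of independent Gamma variables with a common rate is Dirichlet. Hence $Z_0=\mathrm{Dir}(\alpha)(V)$ and $Z_M^t=f_M^t=\mathrm{Dir}(t\alpha)(V)$. Taking $\alpha_j=\beta$ and $t=1/\beta$ gives (1). ∎

## 4 Optimization Algorithm

### 4.1 Separable Samples

Inequality (1) suggests competing with $P_\beta$ by working only with $P_1$.

> **Algorithm 1** (Uniform learner)
>
> **Input:** a separable learning set $S$ and a confidence parameter $\delta$. The hyper-prior is $P_1$.
> 1. Find a ball inside $V_S$ by linear programming.
> 2. Compute an estimate $\nu$ of $P_1(V_S)$ using Theorem 2.
> 3. Draw $\rho\sim Q_S=P_1(\cdot\mid V_S)$.
>
> **Return:** the vote $\rho$ and the value $\mathcal B(0,\ln(1/\nu))$.

**Theorem 4** (Guarantee on separable samples). *The uniform learner is efficient. For any separable $S$, its certificate is $\mathcal B_1^*(S)$, and*
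$$
\mathcal B^*_1(S)\le\frac1\beta\,\mathcal B^*_\beta(S)\qquad\text{for all }\beta\in(0,1].
$$

*Proof.* Maximizing the smallest margin is a linear program of polynomial size. Its value is positive, hence at least $2^{-\mathrm{poly}(M,n)}$. Margins are $1$-Lipschitz for the $\ell_1$ norm. Moving the maximizer slightly towards the barycenter of $\mathcal W$ therefore gives a ball of radius $2^{-\mathrm{poly}(M,n)}$ inside $V_S$, and Theorem 2 applies.

The draw interpolates and has penalty $L_1(S)$, which is at most $L_\beta(S)/\beta$ by (1). With $x=(L_\beta(S)+c_n)/n$, Bernoulli's inequality gives $\mathcal B_1^*(S)\le1-e^{-x/\beta}\le(1-e^{-x})/\beta$. ∎

With probability at least $1-\eta$, the returned value upper-bounds the certificate and overstates the penalty by at most $\ln2$. Finite precision does not affect the classifier either. For nonzero $w\in\{-1,0,1\}^M$, we have $P_1(|\langle w,\rho\rangle|\le s)\le2Ms$. A perturbation of size $2^{-b}$ can thus change the vote on some input with $Q_S$-probability at most $2M^23^M2^{-b}/P_1(V_S)$. This is below $\eta$ for a polynomial $b$. The returned value then bounds the risk of the computed vote with probability at least $1-\delta-3\eta$.

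### 4.2 Arbitrary Samples

Without separability, even the minimum number of errors of a halfspace is NP-hard to approximate within any constant (Arora et al., 1997). We therefore measure competitors by their hinge risk, while still certifying the $0$-$1$ risk. For a rational $\gamma>0$, let
$$
\widehat R_S^\gamma(\rho)=\frac1n\sum_{i=1}^n\Big(1-\frac{\mathrm{mg}_\rho(x_i,y_i)}\gamma\Big)_+ .
$$
Put $V_k=\{\rho:n\widehat R_S^\gamma(\rho)<k+1\}$ for $0\le k<n$, and $V_n=\mathcal W$. Each $V_k$ is convex and relatively open, and its votes make at most $k$ errors.

The extended algorithm computes an estimate $\nu_k$ of $P_1(V_k)$ for each nonempty $V_k$, with failure probability $\eta/(n+1)$. It selects the $k$ that minimizes $\mathcal B(k/n,\ln(1/\nu_k))$ and draws $\rho\sim P_1(\cdot\mid V_k)$. It returns $\rho$ and this minimum, denoted $\widehat{\mathcal B}$.

**Theorem 5** (Guarantee on arbitrary samples). *The extended learner is efficient, in time also polynomial in the bit length of $\gamma$. For any $S$, with probability at least $1-\eta$, the value $\widehat{\mathcal B}$ upper-bounds its certificate and satisfies*
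$$
\widehat{\mathcal B}\ \le\ \inf_{\beta\in(0,1]}\ \inf_Q\ \mathcal B\left(\mathbb E_{\rho\sim Q}\min\{\widehat R_S^\gamma(\rho),1\},\ \frac{\mathrm{KL}(Q\|P_\beta)+\ln(n+1)}\beta+\ln2\right),
$$
*where $Q$ ranges over all distributions on $\mathcal W$.*

*Proof.* Minimizing $\widehat R_S^\gamma$ is a linear program, so efficiency follows as in Theorem 4. Assume that all volume estimates succeed. Then $\widehat{\mathcal B}$ upper-bounds the certificate by monotonicity of $\mathcal B$.

Let $k(\rho)=\min\{\lfloor n\widehat R_S^\gamma(\rho)\rfloor,n\}$, so that $\rho\in V_{k(\rho)}$. By (1), for every $\rho\in\mathcal W$,
$$
\widehat{\mathcal B}\le\mathcal B\left(\frac{k(\rho)}n,\ \frac1\beta\ln\frac1{P_\beta(V_{k(\rho)})}+\ln2\right).
$$
We take the expectation under $Q$ and apply Jensen's inequality. The Donsker–Varadhan inequality then gives
$$
\mathbb E_{Q}\ln\frac1{P_\beta(V_{k(\rho)})}\le\mathrm{KL}(Q\|P_\beta)+\ln\sum_{k:V_k\ne\emptyset}\frac{P_\beta(k(\rho)=k)}{P_\beta(V_k)}\le\mathrm{KL}(Q\|P_\beta)+\ln(n+1),
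$$
which proves the claim. ∎

Theorems 4 and 5 hold for any number of classes.

## 5 Lower Bounds

Both lower bounds already hold in binary classification.

### 5.1 Dirichlet Hyper-Posteriors

We first show that no improvement of the optimizer can give the algorithm of Bastian et al. (2026) a constant ratio.

**Theorem 6** (Gap of the Dirichlet family). *Fix $\beta,\delta\in(0,1]$. For any large odd $M$, there is a separable sample $S$ with $M$ voters and $n=O(M^2\ln M)$ such that:*

*(i) both $\mathcal B^*_\beta(S)$ and $\mathcal B^*_1(S)$ are $O((\ln M)^2/n)$;*

*(ii) with hyper-prior $P_\beta$ and any hyper-posterior $\mathrm{Dir}(\alpha)$, the certificate is at least $\beta M\ln M/(6n)$ with probability $1-O(1/M)$, uniformly in $\alpha$.*

*Proof.* See Appendix A.2. ∎

On this sample, the version space is thin in only a few directions. A Dirichlet distribution can fit inside it only by concentrating in all directions.

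### 5.2 Arbitrary Efficient Learners

Our main lower bound matches Theorem 4. The learner may use any hyper-prior, including sparse, discrete or uncomputable ones, and it may make training errors.

**Theorem 7** (Optimality of the ratio $1/\beta$). *Fix $\beta\in(0,1)$, $0<\kappa<1/\beta$, and $\delta,\zeta\in(0,1]$. Suppose that some efficient learner satisfies*
$$
\Pr_{S\sim\mathcal D^n,\ \rho\sim Q_S}\Big[\mathcal B\big(\widehat R_S(\rho),\mathrm{pen}(\rho)\big)\le\kappa\,\mathcal B^*_\beta(S)\Big]\ge\zeta
$$
*for all large enough $n$, all finite sets of binary voters, and all distributions $\mathcal D$ on which some vote has zero risk. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* See Appendix A.3. ∎

The reduction starts from Set Cover, as do classical hardness results for sparse solutions of linear systems (see Amaldi and Kann, 1998). Every interpolating vote encodes a cover, and most of its weights are random linear measurements of that encoding. For a small cover, almost all measurements vanish, and $P_\beta$ pays only a fraction $\beta$ of the usual price for a weight near zero. For a large cover, almost all measurements are unpredictable, and every hyper-prior pays the full price.

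**The stochastic and Rényi certificates.** Theorem 7 also holds for the other two objectives considered by Bastian et al. (2026). By concavity, $\mathcal B(r,p+s)\le(1+s/c_n)\mathcal B(r,p)$ for $p,s\ge0$.

- The stochastic certificate is $\mathcal B(\mathbb E_Q\widehat R_S,\mathrm{KL}(Q\|P))$. We have $\mathbb E_Q\,\mathrm{pen}_+\le\mathrm{KL}(Q\|P)+1$. By Jensen's and Markov's inequalities, for any $\theta>0$, the certificate of Theorem 1 is at most $(1+\theta)(1+1/c_n)$ times the stochastic one with probability at least $\theta/(1+\theta)$.
- The Rényi certificate of fixed order $\lambda>1$ is at least $\mathcal B(\widehat R_S(\rho),D_\lambda(Q\|P))$. By Markov's inequality, $\mathrm{pen}(\rho)\le D_\lambda(Q\|P)+s$ except with probability $e^{-(\lambda-1)s}$. On this event, the certificate of Theorem 1 is at most $1+s/c_n$ times the Rényi one.

Since $c_n\to\infty$ and $\zeta$ is arbitrary, a ratio below $1/\beta$ for either objective gives the hypothesis of Theorem 7.

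## 6 Conclusion

We have determined how well the disintegrated certificate of an interpolating majority vote can be approximated in polynomial time. Against a Dirichlet hyper-prior of concentration $\beta<1$, the optimal ratio is $1/\beta$ unless $\mathrm{NP}=\mathrm{RP}$. A uniform draw from the version space attains it, whereas Dirichlet hyper-posteriors attain no constant ratio.

The lower bounds concern PAC-Bayesian certificates for weighted votes with data-independent hyper-priors. They do not cover learned priors or other kinds of guarantee, such as sample compression. The upper bounds use general-purpose volume algorithms, whose practical cost we have not evaluated. We also leave open whether Theorem 3 holds without the condition $\min_jt\alpha_j\ge1$.

## Appendix A: Proofs of the Lower Bounds

### A.1 Encoding Linear Constraints as Examples

We take $\mathcal X=\{-1,1\}^M$, $h_j(x)=x_j$, and all labels equal to $+1$. An example is then a linear form in $\rho$ with coefficients $\pm1$, and it is classified correctly when this form is positive. We use the same symbol for a voter and its weight. The doubling constraints used below are a classical device of threshold logic (Muroga, 1971).

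Since voters cannot abstain, sparse constraints must be encoded. We reserve one voter $z$ and split the others into two camps $\mathcal H^+$ and $\mathcal H^-$. Write $\rho(A)$ for the total weight of a set $A$, and let $\Delta=\rho(\mathcal H^+)-\rho(\mathcal H^-)$. A *comparison* is a form $w=\rho(A)-\rho(B)$ with $A\subseteq\mathcal H^+$ and $B\subseteq\mathcal H^-$. The form $2w-\Delta$ has coefficient $\pm1$ on every voter except $z$. Each row of the following table therefore defines an example.

| Rule | Margin of the example | Nominal condition |
|---|---|---|
| $w\succeq0$ | $z+(2w-\Delta)$ | $w\ge0$ |
| $w\preceq0$ | $z-(2w-\Delta)$ | $w\le0$ |
| $w\succ0$ | $-z+(2w-\Delta)$ | $w\ge1$ |
| $w\prec0$ | $-z-(2w-\Delta)$ | $w\le-1$ |

The rule $w\approx0$ stands for the first two rules together. We always include $0\approx0$, which says that $|\Delta|<z$.

**Lemma 3** (Encoding).

*(a) Suppose that all margins are positive at $\rho$. Then $w\succeq0$ implies $w>-z$, and $w\preceq0$ implies $w<z$. The rules $w\succ0$ and $w'\prec0$ together imply $w-w'>z$.*

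*(b) Suppose that $r\in\mathbb R_{\ge0}^M$ has $z=1$ and $\Delta=0$, and meets all nominal conditions. Then all margins at $r$ are at least $1$.*

*Proof.* The first two claims of (a) follow from $|\Delta|<z$, and the third follows by adding the two margins. Part (b) follows by substitution in the table. ∎

**Lemma 4** (Mass of a box). *Let $G_1,\dots,G_d$ be independent Gamma variables with shape $\beta\le1$ and rate $1$. Let $r\in[0,\Lambda-1]^d$ have $k$ nonzero entries. Then*
$$
-\ln\Pr\Big[\forall j,\ 0<\Lambda G_j-r_j<\tfrac1{2d}\Big]\le(\beta d+k)\ln(2d\Lambda)+d\ln(e\Gamma(\beta)).
$$
*On this event, any form with coefficients $\pm1$ differs by less than $1/2$ between $\Lambda G$ and $r$.*

*Proof.* Each $G_j$ must lie in a subinterval of $(0,1)$ of length $\ell=1/(2d\Lambda)$. On $(0,1)$, its density is at least $x^{\beta-1}/(e\Gamma(\beta))$. The interval thus has probability at least $\ell/(e\Gamma(\beta))$, and at least $\ell^\beta/(e\Gamma(\beta))$ if $r_j=0$. Multiplying these bounds gives the inequality. The last claim is the triangle inequality. ∎

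### A.2 Proof of Theorem 6

Let $K=\lceil5\log_2M\rceil$. We use $d=2K+3$ special voters: $z$, together with $p_k\in\mathcal H^+$ and $q_k\in\mathcal H^-$ for $0\le k\le K$. The other $M-d$ voters are split equally between the camps. The rules are $0\approx0$ and
$$
p_k-\sum_{l<k}q_l\succ0,\qquad\sum_{l<k}p_l-q_k\prec0\qquad(0\le k\le K).
$$
They give $n_0=2K+4$ examples. The sample $S$ contains $M^2$ copies of each, so $n=n_0M^2$.

**Part (i).** Represent $\rho\sim P_\beta$ as a normalized Gamma vector $G$. The point $r$ with $z=1$, $p_k=q_k=2^k$, and all other entries zero satisfies Lemma 3(b). Apply Lemma 4 to the special voters, with $\Lambda=2^K+1$. Its event has probability $e^{-O(\ln^2M)}$.

The other voters contribute $\pm\Lambda Z$ to each margin at $\Lambda G$, where $Z$ is the difference of two independent Gamma variables of shape $\beta(M-d)/2$. For large $M$, this shape is at least $1$. Then $Z$ is symmetric and log-concave, hence unimodal, and its variance is at most $M$. Chebyshev's inequality gives $\Pr[|Z|\le2\sqrt M]\ge3/4$. By unimodality,
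$$
\Pr\Big[|Z|<\frac1{2\Lambda}\Big]\ge\frac3{16\Lambda\sqrt M}.
$$
The two events are independent, and together they make all margins positive. Thus $L_\beta(S)=O(\ln^2M)$. The argument also applies with $\beta=1$, and (i) follows.

**Part (ii).** On $V_S$, Lemma 3(a) gives $p_k+q_k>z+\sum_{l<k}(p_l+q_l)$. By induction, $p_k+q_k>2^kz$, so $z<M^{-5}$. Since $\rho(\mathcal H^+)=(1-z+\Delta)/2$, we obtain
$$
V_S\subseteq\big\{|\rho(\mathcal H^+)-\tfrac12|<M^{-5}\big\}.
$$
Let $Q=\mathrm{Dir}(\alpha)$, $\alpha_0=\sum_j\alpha_j$, and $t=\frac\beta3M\ln M$.

Suppose first that $\alpha_0\le M^4$. Under $Q$, the variable $\rho(\mathcal H^+)$ has a Beta density $f$ whose parameters sum to $\alpha_0$. On $[1/4,3/4]$, we have $|(\ln f)'|\le4(\alpha_0+2)$. Each point $x$ of this interval is therefore an endpoint of an interval of length $1/(4(\alpha_0+2))$ on which $f\ge f(x)/e$. Hence $f(x)\le4e(\alpha_0+2)$, and $Q(V_S)=O(1/M)$.

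Suppose now that $\alpha_0>M^4$. Let $\mu=\alpha/\alpha_0$ and $A=\{\rho\in\mathcal W:\|\rho-\mu\|_\infty\le M^{-3/2}\}$. Since $\mathbb E_Q\|\rho-\mu\|_2^2\le1/(\alpha_0+1)$, we have $Q(A)\ge1-1/M$. The set $A$ is convex, and
$$
P_1(A)\le(M-1)!\,(2M^{-3/2})^{M-1}\le(2/\sqrt M)^{M-1}.
$$
By Lemma 1 and (1),
$$
Q(\mathrm{pen}\le t)\le\frac1M+e^t\,(2/\sqrt M)^{\beta(M-1)}=O(1/M).
$$

In both cases, with probability $1-O(1/M)$, the draw has empirical risk at least $1/n_0$ or penalty above $t$. Its certificate is then at least $\min\{1/n_0,\,1-e^{-t/n}\}$, which is at least $t/(2n)$ for large $M$. ∎

### A.3 Proof of Theorem 7

We use the following result of Bellare et al. (1993). For every constant $C$, given sets $E_1,\dots,E_N$ and an integer $s\ge1$, it is NP-hard to distinguish the case where some cover of the ground set uses at most $s$ sets from the case where every cover uses more than $Cs$ sets.

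Choose a rational $\varepsilon>0$ with $\kappa(\beta+2\varepsilon)<1-3\varepsilon$, and then $C$ with $e^{-C\varepsilon}\le\varepsilon$. By adding empty sets, we may assume that $N$ is large and that the ground set has at most $N$ elements. All asymptotics are for $N\to\infty$.

**Step 1: the distribution.** Draw sets $T_1,\dots,T_{N^3}\subseteq[N]$ by including each index independently with probability $\varepsilon/s$. Draw independent fair bits $\omega_{ijl}$ for $i\in[N^3]$ and $j,l\in[N]$. Besides $z$, the voters are
$$
\mathcal H^+=\{p_k,\ a'_{jl},\ g_i\},\qquad\mathcal H^-=\{q_k,\ a_{jl},\ v\},
$$
where $k\in[33N]$, $j\in[N]$, $0\le l\le N$, and $i\in[N^3]$. Thus $M=N^3+O(N^2)$. Write $u=\sum_kp_k$. For all indices and all ground elements $e$, we impose
$$
\begin{aligned}
&\text{(R1)}&&0\approx0,\qquad p_k\succ0,\qquad -q_k\prec0,\qquad u-\textstyle\sum_kq_k\approx0;\\
&\text{(R2)}&&u-\textstyle\sum_{j:e\in E_j}a_{j0}\preceq0,\qquad u-a_{j0}\succeq0;\\
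&\text{(R3)}&&a'_{jl}-a_{jl}\approx0\quad(l\ge0),\qquad a'_{jl}-\textstyle\sum_{l'<l}a_{jl'}\approx0\quad(l\ge1);\\
&\text{(R4)}&&g_i-\textstyle\sum_{j\in T_i}\sum_{l=1}^N\omega_{ijl}\,a_{jl}\approx0 .
\end{aligned}
$$
This is a list of $n_0\le3N^3$ examples. Let $\mathcal D$ be uniform on the list, and let $n=N^8$. Denote by $V^0$ the set of $\rho\in\mathcal W$ that satisfy (R1)–(R3), and by $V_\omega\subseteq V^0$ the set of those that satisfy all rules. Neither $V^0$ nor the learner's hyper-prior $P$ depends on $\omega$.

**Step 2: the structure of $V^0$.** Fix $\rho\in V^0$, and for $m\in\{2,3,4\}$ let
$$
J_m(\rho)=\{j:a_{j0}\ge u/(mN)\}.
$$
Lemma 3(a) gives four facts.

*(F1) We have $u\ge16Nz$.* Indeed, (R1) gives $p_k+q_k>z$ and $u-\sum_kq_k>-z$, so $2u>(33N-1)z$.

*(F2) The set $J_2(\rho)$ is a cover.* Indeed, (R2) gives $\sum_{j:e\in E_j}a_{j0}>u-z\ge u/2$ for every $e$.

*(F3) For $j\in J_4(\rho)$, the sums of any two distinct subsets of $a_{j1},\dots,a_{jN}$ differ by more than $2z$.* Indeed, (R3) gives, for every $j$,
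$$
\Big|a_{jl}-\sum_{l'<l}a_{jl'}\Big|<2z\qquad(l\ge1). \tag{2}
$$
For $j\in J_4(\rho)$, (F1) gives $a_{j0}\ge4z$. Hence $a_{jl}>2z+\sum_{1\le l'<l}a_{jl'}$. The claim follows by considering the largest index on which the two subsets differ.

*(F4) We have $u\ge1/(4MN2^N)$.* Fix $j$ and let $\sigma_l=2z+\sum_{l'\le l}a_{jl'}$. By (R2) and (F1), $\sigma_0<u+3z\le2u$. By (2), $\sigma_l<2\sigma_{l-1}$, so $\sigma_N<2^{N+1}u$. By (R3) and (R4), any $\rho\in V_\omega$ then gives weight at most $N2^{N+1}u$ to $z$ and to each voter of $\mathcal H^+$. Therefore
$$
1=z+2\rho(\mathcal H^+)-\Delta<2\big(z+\rho(\mathcal H^+)\big)\le4MN2^Nu .
$$
Unlike the first three facts, (F4) is claimed and used only for $\rho\in V_\omega$.

In Steps 3 to 5, we assume that there is a cover $J^*$ with $|J^*|\le s$.

**Step 3: the random sets.** Each $T_i$ meets $J^*$ with probability at most $\varepsilon$. It misses a given set $J$ with $|J|>Cs$ with probability at most $e^{-C\varepsilon}\le\varepsilon$. By Hoeffding's inequality and a union bound, with probability at least $1-(2^N+1)e^{-2\varepsilon^2N^3}=1-o(1)$:

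- $J^*$ meets at most $2\varepsilon N^3$ of the sets $T_i$;
- every $J$ with $|J|>Cs$ meets at least $(1-2\varepsilon)N^3$ of them.

We condition on sets $T_i$ with these two properties.

**Step 4: the benchmark is small.** Define a point $r$ as follows. Put $z=p_k=q_k=1$, so that $u=33N$. For $j\in J^*$, put $a_{j0}=u$ and $a_{jl}=2^{l-1}u$ for $l\ge1$. For $j\notin J^*$, put $a_{jl}=0$. Finally, put
$$
a'_{jl}=a_{jl},\qquad g_i=\sum_{j\in T_i}\sum_{l\ge1}\omega_{ijl}\,a_{jl},\qquad v=\sum_ig_i .
$$
Then $\Delta=0$ and all nominal conditions hold. By Lemma 3(b), all margins at $r$ are at least $1$. In particular, some vote has zero risk on $\mathcal D$.

The entries of $r$ are at most $\Lambda-1$, where $\Lambda=34N^52^N$. Since $g_i=0$ whenever $T_i$ misses $J^*$, at most $2\varepsilon N^3+O(N^2)$ entries are nonzero. We have $V_S\supseteq V_\omega$. Lemma 4 with $d=M$ therefore gives, for every $\omega$ and $S$,
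$$
L_\beta(S)\le(\beta+2\varepsilon+o(1))\,N^4\ln2. \tag{3}
$$

By a Chernoff bound, with probability $1-o(1)$, every listed example occurs at least $n/(2n_0)$ times in $S$. Suppose that this holds and that the certificate is at most $\kappa\mathcal B_\beta^*(S)$, which is $O(N^{-4})$ by (3). A vote outside $V_\omega$ has empirical risk at least $1/(6N^3)$, so $\rho\in V_\omega$. Hence
$$
1-e^{-(\mathrm{pen}(\rho)+c_n)_+/n}\le\kappa\,\frac{L_\beta(S)+c_n}n=o(1).
$$
By (3) and the choice of $\varepsilon$, for large $N$ this implies $\mathrm{pen}(\rho)\le t$, where $t=(1-3\varepsilon)N^4\ln2$. The hypothesis on the learner thus yields
$$
\Pr_{\omega,S,\rho}\big[\rho\in V_\omega,\ \mathrm{pen}(\rho)\le t\big]\ge\zeta-o(1). \tag{4}
$$

**Step 5: large covers are expensive under every hyper-prior.** Let $A=\{\rho\in V^0:|J_4(\rho)|>Cs\}$, which does not depend on $\omega$. Fix $\rho\in A$ and an index $i$ such that $T_i$ contains some $j\in J_4(\rho)$. The $i$-th rule of (R4) requires the random sum to lie in $(g_i-z,g_i+z)$. By (F3), once the other bits are fixed, at most one value of $(\omega_{ij1},\dots,\omega_{ijN})$ achieves this. The rule therefore holds with probability at most $2^{-N}$.

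Different indices $i$ use independent bits, and by Step 3 at least $(1-2\varepsilon)N^3$ indices qualify. Thus
$$
\Pr_\omega[\rho\in V_\omega]\le2^{-(1-2\varepsilon)N^4}\qquad\text{for every }\rho\in A .
$$
We apply Lemma 1 conditionally on $\omega$, $S$ and the learner's seed, and then Fubini's theorem:
$$
\Pr_{\omega,S,\rho}\big[\rho\in A\cap V_\omega,\ \mathrm{pen}(\rho)\le t\big]\le e^t\,\mathbb E_\omega P(A\cap V_\omega)=e^t\int_A\Pr_\omega[\rho\in V_\omega]\,dP(\rho)\le2^{-\varepsilon N^4}.
$$
Together with (4), this shows that, with probability at least $\zeta-o(1)$, the draw lies in $V_\omega$ and satisfies $|J_4(\rho)|\le Cs$.

**Step 6: the decision procedure.** Given a Set Cover instance, we build $\mathcal D$, draw $S$, and simulate the learner with $b=2N$ and $\eta=\zeta/2$. Let $\tilde\rho$ be the output. We accept if and only if $J_3(\tilde\rho)$ is a cover of size at most $Cs$. This takes polynomial time, and the random choices can be made with fair coins up to an $o(1)$ error in total variation.

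If every cover uses more than $Cs$ sets, we never accept. Suppose instead that some cover uses at most $s$ sets. With probability at least $\zeta/2-o(1)$, we then have $\rho\in V_\omega$, $|J_4(\rho)|\le Cs$, and $\|\tilde\rho-\rho\|_\infty\le2^{-2N}$. Passing from $\rho$ to $\tilde\rho$ changes $a_{j0}-u/(3N)$ by at most $12\cdot2^{-2N}$. By (F4), this is less than $u/(12N)$ for large $N$. Hence
$$
J_2(\rho)\subseteq J_3(\tilde\rho)\subseteq J_4(\rho),
$$
and we accept by (F2). A constant number of repetitions gives a polynomial-time algorithm with one-sided error for an NP-hard problem. Therefore $\mathrm{NP}=\mathrm{RP}$. ∎
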